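# A Second Feedback Link Can Raise the Sum Capacity of a Binary-Output Multiple Access Channel with Non-Causal States from Almost Zero to Almost One Bit

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We study the two-user discrete memoryless Multiple Access Channel (MAC) with feedback and Slepian-Wolf-type states, the model of Hajizadeh and Hodtani. For every $\epsilon>0$ we construct a binary-output channel with independent, non-causally known states whose sum capacity is at least $1-\epsilon$ with two-sided feedback and at most $\epsilon$ with feedback to either transmitter alone. On this channel the Hajizadeh-Hodtani region has sum rate at most $\epsilon$. So do transmitters that have no feedback but share their messages and confer at rate $1/\epsilon$. The inputs of such a channel must be large: for fixed $\epsilon\le 1/10$ and $a$ input bits per use, the largest two-sided sum capacity compatible with partial-feedback sum capacities at most $\epsilon$ is $1-a^{-1+o(1)}$. With causal or strictly causal states, two links give at most twice the sum capacity of the better single link, and the largest multiplicative gain from feedback has order $\log|\mathcal Y|$, where $\mathcal Y$ is the output alphabet.**

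## I. Introduction

Gaarder and Wolf [1] discovered that feedback can enlarge the capacity region of a MAC. Cover and Leung [2] gave a general achievable region, and Willems and van der Meulen [3] showed that one feedback link suffices to achieve it. This region is not optimal in general, with two links [4] or with one [5]. Still, without states, feedback at most doubles the sum capacity of two users, because it cannot raise the largest rate of either user.

For one user with a non-causally known state, feedback does not increase capacity [6]. Wu, Vishwanath, and Arapostathis [7] bounded the feedback capacity region when two transmitters know the same state non-causally. Li, Simeone, and Yener [8] showed how feedback at one transmitter can be combined with strictly causal state information at the other. Hajizadeh and Hodtani [9] treated partial and two-sided feedback with common and private states. They gave Cover-Leung-type regions for non-causal states and stated capacity formulas for causal and strictly causal states. We ask how far the true capacities can be from these regions, and from one another.

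Our results are the following.

1. With non-causal states, the gap between one link and two links can be almost all that a binary output allows. The same holds for the gap between the region of [9, Theorem 1] and the capacity region.

2. We determine how closely such a channel can approach one bit for a given input size, up to a polylogarithmic factor.

3. Neither phenomenon occurs with causal or strictly causal states. There the formulas of [9, Theorems 2 and 3], with auxiliary variables independent of the states, fall short of the sum capacity by a factor whose worst case has order $\log|\mathcal Y|$.

Large gains are known for other resources. Noorzad, Effros, Langberg, and Ho [10] obtained them from an outside node that sees both messages, on channels with growing output alphabets. Yao and Jafar [11] obtained unbounded gains from entanglement on binary-output channels with causal states and three or more users. We know of no earlier example in which feedback gives two users an unbounded gain over a fixed output alphabet, even against no feedback at all.

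Our channel adapts the game of Feige and Verbitsky [12] (see also [13]), in which players answer with lists of questions and a random table judges the pair of lists. The main new step is the converse. It must handle a transmitter that learns about the table entries in use from its own feedback. The proof uses the fact that a sparse random matrix is cheap to evaluate under product distributions, a phenomenon known in communication complexity [14].

Section II fixes the model, and Section III contains the theorems and their proofs.

## II. Definitions

Logarithms are to base 2, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$.

*Definition 1:* A MAC with Slepian-Wolf-type (SW-type) states has finite alphabets and a memoryless law $p(y|x_1,x_2,s_0,s_1,s_2)$. The states are i.i.d. in time with law $p(s_0)p(s_1)p(s_2)$. Encoder $k$ observes $(S_0,S_k)$ and holds a message $M_k$, uniform on $[2^{nR_k}]$. The messages and states are independent. The decoder sees only $Y^n$. A rate pair is achievable if the average error probability can be made to vanish, and the capacity region is the closure of the set of achievable pairs.

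*Definition 2:* At time $i$, an encoder knows its states up to time $n$ in the non-causal case (nc), up to time $i$ in the causal case (c), and up to time $i-1$ in the strictly causal case (sc). An encoder with feedback also knows $Y^{i-1}$. For $\tau\in\{nc,c,sc\}$, we write
$$C_0^\tau,\qquad C_1^\tau,\qquad C_2^\tau,\qquad C_{12}^\tau$$
for the sum capacities with feedback to neither encoder, to encoder 1 only, to encoder 2 only, and to both.

*Definition 3:* The encoders have *shared messages* if both know $(M_1,M_2)$. For non-causal states, a *conference of rate $K$* is a deterministic conversation between the encoders before transmission. It may have any number of rounds, and it has at most $2^{Kn}$ possible transcripts for each message pair.

*Definition 4:* A *strategy* of encoder $k$ is a map $t_k:\mathcal S_0\times\mathcal S_k\to\mathcal X_k$. In the strictly causal case only constant maps are allowed.

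## III. Main Results

***Theorem 1:*** Let $L\ge150$ and $L^5\le N\le 2^{L/4}$ be integers. There is a binary-output MAC with $S_0$ constant, $S_1,S_2$ uniform on $\{0,1\}^L$, and $\log(|\mathcal X_1||\mathcal X_2|)\le 3NL$, that has the following properties.

(a) With non-causal states and two-sided feedback, the capacity region contains every pair with
$$R_1+R_2\le 1-\frac{3L^4}{N}.$$

(b) Even with shared messages,
$$\max\{C_1^{nc},C_2^{nc}\}\le \frac{10\log N}{L}.$$

(c) With non-causal states, shared messages, a conference of rate $K$, and no feedback, the sum capacity is at most $(3K+10\log N)/L$.

(d) $C_{12}^{c}\le 5/L$, and every pair in the region of [9, Theorem 1] has $R_1+R_2\le5/L$.

***Remark 1.1:*** Take $N=L^5$ and $K=\sqrt L$, and let $L\to\infty$. The rate in (a) tends to one, and all bounds in (b)-(d) tend to zero.

***Remark 1.2:*** The scheme for (a) reads the feedback in at most a fraction $3L^4/N$ of the uses. Thus feedback of arbitrarily small rate can be worth more than a conference of arbitrarily large rate. The reason is that the channel evaluates a function that would be expensive for the encoders to evaluate by talking.

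***Proof:*** Put $q=2^L$ and $d=(N+1)L+2$. The assumptions give
$$\log N\ge36,\qquad d\le 2NL,\qquad (L+2)d\le q,\qquad (3+2dN)L\le q. \tag{1}$$

***Channel Construction:*** Let $\mathcal S=\{0,1\}^L$, and let $\mathcal A=\mathcal S^N$ be the set of lists of $N$ states. Write $s\in A$ if $s$ is an entry of $A$. A table $\varphi:\mathcal A\times\mathcal A\to\mathcal S$ defines a bipartite graph between $\mathcal A\times\mathcal S$ and $\mathcal A$: for $u=(A,g)$ and $v\in\mathcal A$, write $u\sim v$ if $\varphi(A,v)=g$.

***Lemma 1:*** There is a table $\varphi$ with the following property. If $\theta>0$, and $\mu,\nu$ are functions on the two sides with values in $[0,\theta]$ and total mass at most one each, then
$$\sum_{u\sim v}\mu(u)\nu(v)\le \frac2q+2d\theta. \tag{2}$$

*Proof:* Choose the entries of $\varphi$ independently and uniformly. Take sets $\mathcal U,\mathcal V$ of sizes $r,s\ge1$ on the two sides. Their number of edges $e(\mathcal U,\mathcal V)$ is the sum, over $(A,v)\in\mathcal A\times\mathcal V$, of the independent indicators of $(A,\varphi(A,v))\in\mathcal U$. Its mean is $rs/q$, so
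$$\mathbb E\,2^{e(\mathcal U,\mathcal V)}\le \exp(rs/q)\le2^{2rs/q}.$$
By Markov's inequality, the bound
$$e(\mathcal U,\mathcal V)\le 2rs/q+d(r+s) \tag{3}$$
fails with probability at most $2^{-d(r+s)}$. There are at most $2^{(d-2)(r+s)}$ pairs of sets of these sizes, and $\sum_{r,s\ge1}4^{-(r+s)}<1$. Hence some table satisfies (3) for all sets. Apply (3) to $\{\mu>x\}$ and $\{\nu>x'\}$, and integrate over $(x,x')\in[0,\theta]^2$ to get (2). ∎

Fix such a table. The inputs are
$$X_1=(A_1,G_1,B_1,J),\qquad X_2=(A_2,G_2,B_2),$$
with lists $A_k\in\mathcal A$, guesses $G_k\in\mathcal S$, bits $B_k$, and a selector $J\in\{0,\dots,L\}$. Together they take $2(N+1)L+2+\log(L+1)\le3NL$ bits. Let $Z$ be an independent noise bit with $\Pr\{Z=1\}=\frac12-L^{-1/2}$. A channel use is of one of three kinds.

- It is a **query** if $J\ge1$, $G_1=S_2$, and $G_2=S_1$. Then $Y$ is bit $J$ of $\varphi(A_1,A_2)$.
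- It is **clear** if $J=0$, $S_1\in A_1$, $S_2\in A_2$, and $G_1=\varphi(A_1,A_2)$. Then $Y=B_1\oplus B_2$.
- Otherwise it is **noisy**, and $Y=B_1\oplus B_2\oplus Z$.

One table entry can make $N$ uses clear. Reading an entry by queries, however, requires each encoder to know states of the other.

***Achievability:*** We prove (a). Divide time into frames of $2L^4+L+N$ uses.

***Encoding:*** A frame has three phases. Let $A_k^*$ be the list of the $N$ states of encoder $k$ in the third phase.

1. For $2L^4$ uses, the encoders fix $J=0$ and predetermined $A_1,A_2,G_1$ with $G_1\ne\varphi(A_1,A_2)$. These uses are noisy. In turn, each encoder sends the $L^2$ bits of its states in the second phase, repeating each bit $L^2$ times. The other encoder sends $B=0$ and takes majority votes on its feedback.

2. For $L$ uses, $J$ runs through $1,\dots,L$. Encoder $k$ sends $A_k=A_k^*$ and sets $G_k$ to its estimate of the other encoder's current state.

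3. For $N$ uses, $J=0$, $A_k=A_k^*$, and $G_1$ is the string of outputs of the second phase. The bits $B_1,B_2$ carry the data.

Unspecified components are held constant.

***Decoding and error analysis:*** By Hoeffding's inequality, each vote fails with probability at most $e^{-2L}$. So all votes are correct except with probability $2L^2e^{-2L}\le1/N$. If they are correct, the second phase consists of queries and the whole third phase is clear.

In all cases the third phase has output $B_1^N\oplus B_2^N\oplus \tilde Z$, where $\tilde Z\in\{0,1\}^N$ depends only on the states and noise of the frame. Since $\Pr\{\tilde Z\ne0\}\le1/N$, we have $H(\tilde Z)\le2$. The frames therefore form a memoryless additive-noise MAC, on which an ordinary code achieves all pairs with sum below $N-2$ bits per frame. Finally,
$$\frac{N-2}{N+2L^4+L}\ge1-\frac{3L^4}{N}.$$

***Converse:*** For a code of length $n$, let $\beta$ and $\omega$ be the expected fractions of queries and of clear uses. Since $h(\frac12-L^{-1/2})\ge1-4/L$,
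$$\begin{aligned}
I(M_1M_2;Y^n)&\le n-H(Y^n|M_1M_2S_1^nS_2^n)\\
&=n-n(1-\beta-\omega)\,h(\tfrac12-L^{-1/2})\\
&\le n(\beta+\omega+4/L).
\end{aligned} \tag{4}$$
By Fano's inequality it suffices to bound $\beta$ and $\omega$. The main point is that clear uses are rare whenever queries are very rare, however the feedback is used.

***Lemma 2:*** Consider any code with non-causal states, two-sided feedback, shared messages, and a conference of rate $K$. If $\beta\le1/q$, then
$$\omega\le\frac{4(K+7\log N)}{3L}. \tag{5}$$

*Proof:* Let $\Omega=(M_1,M_2,Z^n)$, which is independent of the states. We build a short record of the transmission that, at each clear use, confines one of the two states to a list of $N$ values.

*Step 1: A simulation.* For each fixed set $E\subseteq[n]$ we define a conversation $\mathcal C_E$ between two parties. Party $k$ knows $\Omega$ and $S_k^n$. The parties first hold the conference, and then perform $n$ steps, each of which produces a simulated output.

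At step $i$, each party computes its encoder's input, using the earlier simulated outputs as feedback. Put $u=(A_1,G_1)$ and $v=A_2$. Call a value of $u$, or of $v$, *heavy* if its probability in $\mathcal C_E$, given $\Omega$ and everything said before step $i$, exceeds $d^{-2}$. Call it *light* otherwise. The step runs as follows.

1. Party 1 announces $J$, $B_1$, whether $S_{1i}\in A_1$, and either the value $u$, if it is heavy, or the word "light". Party 2 announces $B_2$, whether $S_{2i}\in A_2$, and likewise $v$ or "light".

2. If $u$ was announced, party 2 says whether $u\sim v$. If only $v$ was announced, party 1 does so. If both are light, the parties presume $u\not\sim v$.

3. If $i\in E$, both parties announce their entire inputs and current states, and the simulated output is the channel's response to them with noise $Z_i$. If $i\notin E$, they presume that the use is not a query and compute the output from $Z_i$ and items 1 and 2.

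Every announcement is a function of $\Omega$, the earlier announcements, and the speaker's own states. Hence $S_1^n$ and $S_2^n$ are independent given $\Omega$ and any initial part of $\mathcal C_E$. This holds whether or not the presumptions are correct.

Call step $i$ a *surprise* if $u$ and $v$ are both light and $u\sim v$. Apply (2) to their conditional laws, restricted to light values. This gives
$$\Pr\{\text{step } i\text{ is a surprise}\mid\Omega,\text{ earlier conversation}\}\le\frac2q+\frac2d\le\frac3d=:p. \tag{6}$$

*Step 2: Few corrections are needed.* The simulated output is the correct response to the simulated inputs unless $i\notin E$ and step $i$ is a query or a surprise. Whether step $i$ is a query or a surprise depends on $E$ only through $E\cap[i-1]$. By induction on $i$, each realization of $(\Omega,S_1^n,S_2^n)$ therefore has a unique set $E^*$ that equals the set of queries and surprises of $\mathcal C_{E^*}$. The conversation $\mathcal C_{E^*}$ reproduces the true transmission. We stress that heavy values are always computed with $E$ as a fixed parameter, without conditioning on $E^*=E$.

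Let $F^*\subseteq E^*$ be the set of surprises, and put $\alpha=\mathbb E|F^*|/n$. Fix $F\subseteq E$. The event $\{E^*=E,F^*=F\}$ implies that every step in $F$ is a surprise in $\mathcal C_E$. For a step in $E$, the conversation and $\Omega$ show whether it was a surprise. So we may multiply the bounds (6) to obtain
$$\Pr\{E^*=E,\ F^*=F\}\le p^{|F|}.$$
The set $E^*\setminus F^*$ consists of true queries, so its expected size is at most $n/q$. Therefore
$$n\alpha\log\frac1p\le H(E^*,F^*)\le nh(\alpha)+nh(1/q).$$
Now $h(x)\le x\log(e/x)$, and so $h(1/q)\le(L+2)/q\le1/d$ by (1). It follows that $\alpha\log(\alpha/(ep))\le1/d$. Thus $\alpha\le\max\{2ep,1/d\}\le17/d$, and
$$\mathbb E|E^*|\le18n/d. \tag{7}$$

*Step 3: Compression.* Let $\Pi$ consist of $E^*$ and the transcript of $\mathcal C_{E^*}$. Given $\Omega$, the set $E^*$ takes $n$ bits to describe, and the conference takes $Kn$. Each party has fewer than $d^2$ heavy values at any step, so items 1 and 2 take at most $\log(L+1)+4\log d+5$ bits per step. Item 3 takes a further $(2N+4)L\le3d$ bits at each step in $E^*$. By (7), (1), and $L\le N^{1/5}$,
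$$\begin{aligned}
\tfrac1nH(\Pi|\Omega)&\le K+\log(L+1)+4\log d+60\\
&\le K+5\log N+65\le K+7\log N.
\end{aligned} \tag{8}$$

The pair $(\Omega,\Pi)$ determines which uses are clear. At a clear use $u\sim v$. So either one of $u,v$ is heavy and was announced, or the step is a surprise and both were announced. In both cases $(\Omega,\Pi)$ confines a specified one of the two current states to at most $N$ values. Hence
$$2nL=H(S_1^nS_2^n|\Omega)\le H(\Pi|\Omega)+2nL-n\omega(L-\log N).$$
Together with (8) and $\log N\le L/4$, this gives (5). ∎

*Part (b).* If encoder 2 has no feedback, then $G_{2i}$ is a function of $(M_1,M_2,S_2^n)$. It is independent of $S_{1i}$, so $\beta\le1/q$. If encoder 1 has no feedback, the same argument applies to $G_{1i}$ and $S_{2i}$. By (4) and Lemma 2 with $K=0$,
$$R_1+R_2\le\frac1q+\frac{28\log N}{3L}+\frac4L\le\frac{10\log N}{L}.$$

*Part (c).* Without feedback, $G_2^n$ is determined by the messages, $S_2^n$, and the conference. Given these and the set of query times, $S_{1i}$ is known at every query. Thus
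$$nL=H(S_1^n|M_1M_2S_2^n)\le Kn+n+nL(1-\beta),$$
so $\beta\le(K+1)/L$. To bound $\omega$, modify the code by always sending $J=0$. There is no feedback, so no other input changes. Clear uses stay clear, and queries disappear. Lemma 2 applies to the modified code, so (5) holds for the original code too. Substituting in (4) proves (c).

*Part (d).* Suppose that $(X_1,S_1)$ and $(X_2,S_2)$ are independent and the states are uniform. A query then has probability at most $1/q$. The functions
$$\mu(u)=\Pr\{(A_1,G_1)=u,\ S_1\in A_1\},\qquad \nu(v)=\Pr\{A_2=v,\ S_2\in A_2\}$$
are at most $N/q$. By (2) and (1), the probability of a query or a clear use is at most $(3+2dN)/q\le1/L$.

For a causal code, this hypothesis holds given the messages, past states, and past outputs. So (4) gives $C_{12}^c\le5/L$.

In [9, Theorem 1] the sum rate is at most $I(V_1V_2;Y)$, for a law of the form
$$p(u)p(s_1)p(s_2)p(v_1,x_1|u,s_1)p(v_2,x_2|u,s_2)p(y|x_1,x_2,s_1,s_2).$$
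The hypothesis holds given the auxiliary variable $U$. Hence $I(V_1V_2;Y)\le1-H(Y|X_1X_2S_1S_2)\le5/L$. This completes the proof of Theorem 1. ∎

We next show that the input alphabets of this channel are nearly as small as possible. Define $\delta_\epsilon(a)$ as the infimum of $1-C_{12}^{nc}$ over all binary-output MACs with SW-type states such that
$$|\mathcal X_1||\mathcal X_2|\le2^a,\qquad \max\{C_1^{nc},C_2^{nc}\}\le\epsilon.$$
The state alphabets may be any finite sets.

***Theorem 2:*** For each $0<\epsilon\le1/10$ there is a constant $c_\epsilon$ such that, for all sufficiently large $a$,
$$\frac{2^{-15}}{a}\le\delta_\epsilon(a)\le\frac{c_\epsilon(\log a)^5}{a}. \tag{9}$$
The bound $C_{12}^{nc}\le1-2^{-15}/a$ holds for every $a\ge1$, and with the partial-feedback condition weakened to $C_0^c\le1/10$.

***Achievability:*** Apply Theorem 1 with $L=\lceil(10/\epsilon)\log a\rceil$ and $N=\lfloor a/(3L)\rfloor$. Its assumptions hold for large $a$. We have $3NL\le a$, $10(\log N)/L\le\epsilon$, and $3L^4/N=O(L^5/a)$.

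***Converse:*** Assume $C_0^c\le1/10$. Suppose that one strategy pair gives $\Pr\{Y=1\}>7/8$ and another gives $\Pr\{Y=1\}<1/8$. Changing one strategy at a time, we find two pairs that differ at only one encoder and whose probabilities differ by more than $3/8$. By Pinsker's inequality, that encoder can signal at rate $(2/\ln2)(3/16)^2>1/10$, a contradiction. After relabeling the outputs, we may thus assume
$$\Pr\{Y=1\}\le7/8\quad\text{for every strategy pair}. \tag{10}$$

The next lemma is a form of Raz's parallel repetition theorem [15]. We include the standard argument for independent questions (compare [16]) in order to cover channel noise and the common state.

***Lemma 3:*** Assume (10), and put $\lambda=(15/16)^{1/(1024a)}$. For any maps $X_k^n=f_k(S_0^n,S_k^n)$ and any set $\mathcal B\subseteq[n]$ of size $m$,
$$\Pr\{Y_i=1\text{ for all }i\in\mathcal B\}\le\lambda^m.$$

*Proof:* Let $m\ge1$. For $T\subset\mathcal B$, let $\pi_T$ be the probability that $Y_i=1$ for all $i\in T$. Suppose $\pi_T>0$, and let $Q$ be the law conditioned on this event. Put
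$$O=(S_0^n,S_{1,T},S_{2,T},X_{1,T},X_{2,T}).$$
The probability of the event given all the states is a function of $O$. Hence $S_1^n$ and $S_2^n$ are independent given $O$ under $Q$, as they are under the original law. For $i\in\mathcal B\setminus T$ define
$$\Delta_i=D(Q_{S_{0i}}\|p_{S_0})+D(Q_{S_{1i}S_{2i}|O}\|p_{S_1}p_{S_2}\mid Q_O).$$
The law of all the states under $Q$ has divergence at most $\log(1/\pi_T)$ from the prior. Conditioning further on $(X_{1,T},X_{2,T})$ adds at most $a|T|$. The prior is a product, so the chain rule gives
$$\sum_{i\in\mathcal B\setminus T}\Delta_i\le\log(1/\pi_T)+a|T|. \tag{11}$$

Consider the following single use. Draw $(S_{0i},S_{1i},S_{2i})$ from the prior. Using shared randomness, the encoders draw $O$ from $Q(\cdot|S_{0i})$. Encoder $k$ then draws $X_{ki}$ from $Q(\cdot|O,S_{ki})$. Undefined conditional laws are chosen arbitrarily. This is a mixture of strategy pairs, so the output is 1 with probability at most $7/8$. By the conditional independence above, the law of the same variables under $Q$ has divergence exactly $\Delta_i$ from this experiment. Pinsker's inequality yields
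$$Q\{Y_i=1\}\le7/8+\sqrt{\Delta_i}.$$

Start with $T=\emptyset$. While $|T|\le m/(1024a)$ and $\pi_T\ge2^{-m/1024}$, (11) supplies an $i$ with $\Delta_i\le1/256$. Adding it to $T$ multiplies $\pi_T$ by at most $15/16$. Once either condition fails, $\pi_T\le\lambda^m$. ∎

Now take a code with two-sided feedback, and fix the messages and a word $y^n$. Inserting $y^n$ into the feedback arguments of the encoders gives maps as in Lemma 3. The word $y^n$ has the same probability under these maps as under the code. Thus $p(y^n|m_1,m_2)\le\lambda^{w(y^n)}$, where $w$ counts ones. The probability of correct decoding is at most
$$2^{-n(R_1+R_2)}\sum_{y^n}\max_{m_1,m_2}p(y^n|m_1,m_2)\le2^{-n(R_1+R_2)}(1+\lambda)^n.$$
Bernoulli's inequality gives $\lambda\le1-2^{-14}/a$. Hence $C_{12}^{nc}\le\log(1+\lambda)\le1-2^{-15}/a$. ∎

***Remark 2.1:*** Theorem 2 shows that "almost one" cannot be replaced by "one". Nor can "almost zero" be replaced by "zero". If $C_0^{nc}=0$, all pairs of block maps give the same law of $Y^n$, since otherwise one encoder could signal by changing its map. Inserting $y^n$ as above then shows that $Y^n$ is independent of the messages under any feedback code. A similar statement for finite-state MACs appears in [17].

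We turn to causal and strictly causal states. The regions stated as capacity regions in [9, Theorems 2 and 3] include the constraints
$$R_1\le I(V_1;Y|UV_2),\qquad R_2\le I(V_2;Y|UV_1). \tag{12}$$
Here $V_1,V_2$ are independent given $U$, and $X_k$ is produced by a strategy determined by $(U,V_k)$. We take $(U,V_1,V_2)$ independent of the states, as the coding schemes there require. Without that restriction, the choice $V_1=S_1$ would assign a positive rate to the useless channel $Y=S_1$.

***Theorem 3:*** For every MAC with SW-type states and for $\tau\in\{c,sc\}$,
$$C_{12}^\tau\le C_1^\tau+C_2^\tau, \tag{13}$$
$$C_{12}^\tau\le16(2+\ln|\mathcal Y|)\,C_0^\tau. \tag{14}$$
For every integer $m\ge2$ there is a channel with $|\mathcal Y|=m(m+1)$ on which $C_1^{sc}\ge\log m$, while $C_0^c\le2$ and (12) forces $R_1+R_2\le4$.

***Remark 3.1:*** The proof of (14) compares $C_{12}^\tau$ with a single-user rate that lies in the regions of [9, Theorems 2 and 3]. Their worst-case multiplicative loss therefore has order exactly $\log|\mathcal Y|$. That they are not capacity regions in general already follows from [4] by taking constant states, but there the loss is at most a factor of two.

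***Converse:*** Let $T_{ki}$ be the strategy that encoder $k$ applies at time $i$, and put $Y'=(Y,S_0,S_2)$. Given $(T_{1i},T_{2i})$, the variable $Y_i'$ is independent of the messages and the past. Also, $T_{2i}$ is a function of $M_2$ and $Y_1',\dots,Y'_{i-1}$. Hence
$$I(M_1;Y'^{\,n}|M_2)\le\sum_iI(T_{1i};Y_i'|T_{2i}),\qquad I(M_1M_2;Y^n)\le\sum_iI(T_{1i}T_{2i};Y_i). \tag{15}$$
Fano's inequality and concavity give
$$R_1\le\max_{p(t_1,t_2)}\min\{I(T_1;Y'|T_2),\ I(T_1T_2;Y)\}.$$
By the decode-and-forward scheme of Cover and El Gamal [18, Theorem 1], the right side is achievable on a relay channel with source input $T_1$, relay input $T_2$, relay observation $Y'$, and destination output $Y$. Encoder 2 can act as this relay, and only it needs feedback. So $R_1\le C_2^\tau$. Symmetrically $R_2\le C_1^\tau$, which proves (13).

For (14) we work in nats. Let $P_t$ be the output law of a strategy pair $t$. Let $\rho\le C_0^\tau$ be the largest single-user capacity obtained by fixing one encoder's strategy. Write $\mathsf H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, and recall that $D(P\|Q)\ge\mathsf H^2(P,Q)$.

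If $t,t'$ differ at one encoder and $\bar P=(P_t+P_{t'})/2$, then
$$\rho\ge\tfrac12D(P_t\|\bar P)+\tfrac12D(P_{t'}\|\bar P)\ge\tfrac14\mathsf H^2(P_t,P_{t'}).$$
By the triangle inequality, $\mathsf H^2(P_t,P_{t'})\le16\rho$ for all $t,t'$. For each $y$ let $t(y)$ maximize $P_t(y)$, and put $Q=|\mathcal Y|^{-1}\sum_yP_{t(y)}$. Then $P_t\le|\mathcal Y|Q$ for every $t$, and $\mathsf H^2(P_t,Q)\le16\rho$ by convexity.

We finish with a standard comparison of divergences. The function $f(x)=2x^2\ln x-x^2+1$ has $f(1)=f'(1)=0$, and $f''(x)\le4+2\ln|\mathcal Y|$ for $0<x\le\sqrt{|\mathcal Y|}$. Therefore
$$D(P_t\|Q)=\sum_{y:Q(y)>0}Q(y)\,f\!\left(\sqrt{P_t(y)/Q(y)}\right)\le(2+\ln|\mathcal Y|)\,\mathsf H^2(P_t,Q).$$
Since $I(T_1T_2;Y)\le\max_tD(P_t\|Q)$, the second bound in (15) gives (14).

***Example:*** Let $S_1$ be uniform on $\mathbb Z_m$, with $S_0,S_2$ constant. The inputs are $X_1=G_1$ and $X_2=(G_2,W)$, with all components in $\mathbb Z_m$. The output is $Y=(W+S_1,\tilde Y)$, where $\tilde Y=G_1$ if $G_1=G_2$ and $\tilde Y$ is an erasure otherwise.

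With feedback and strictly causal states, encoder 1 knows $W_i$ at time $i+1$. Both encoders then send $G_k=W_i$, so $C_1^{sc}\ge\log m$.

For the upper bounds, let $G_1,G_2$ be independent and let $\xi$ indicate $G_1=G_2$. Then
$$\Pr\{\xi=1\}H(G_1|\xi=1)\le I(G_1;G_2|\xi)\le I(G_1;G_2)+H(\xi)\le1.$$
Thus $H(\tilde Y)\le2$ and $H(Y)\le\log m+2$.

In a causal code without feedback, $G_{1i}$ and $G_{2i}$ are independent, and $W_i+S_{1i}$ is uniform given the messages and $Y^{i-1}$. Hence $C_0^c\le2$. Likewise, in (12) we have $H(Y|U)\le\log m+2$ and $H(Y|UV_1V_2)\ge\log m$. Each rate is then at most $I(V_1V_2;Y|U)\le2$. ∎

## Conclusion

With independent non-causal states, almost the entire capacity of a binary-output MAC can depend on having both feedback links. One link, a conference of any prescribed rate, and the single-letter region of [9] can all fail on the same channel. The input size needed to approach one bit was determined up to a polylogarithmic factor. With causal or strictly causal states, two links give at most twice the sum capacity of the better single link, and the largest gain from feedback has order $\log|\mathcal Y|$.
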